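# The Price of Continual Learning Under Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Without attacks, regularization-based continual learning (CL) is as accurate as joint training in linear regression. We determine how much it loses in the online poisoning game of Hu and Duan (2026), where an adaptive adversary may add zero-mean label noise of bounded energy to every task. Our benchmark is the minimax risk of joint training on the same task sequence. For $p$ parameters, the optimal competitive ratio of regularization-based CL is $\sqrt p$, up to a logarithmic factor. The lower bound holds even if each regularizer is chosen using all earlier data. An explicit water-filling regularizer attains the upper bound on arbitrary, non-commuting task sequences, whereas EWC and the existing robust defense lose a factor $\Omega(p)$. We then show that limited memory is not the cause of this loss. If the attack has bounded kurtosis, a one-pass learner that forecasts the attack covariance and recombines stored summaries is $(1+\epsilon)$-competitive, with memory polynomial in $p$, $1/\epsilon$ and the logarithm of the horizon.

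## 1 Introduction

In continual learning (CL), tasks arrive one at a time and old data cannot all be kept. Regularization-based methods such as EWC (Kirkpatrick et al., 2017) fit each new task while penalizing movement from the previous model. Their behavior in linear regression has been studied extensively (Evron et al., 2022; Karpel et al., 2026). In particular, Zhao et al. (2024) showed that a suitable quadratic penalty matches joint training on all tasks.

Hu and Duan (2026) introduced a theory of these methods under data poisoning. For frequent, bounded, non-shifted attacks, they formulate a zero-sum game at each task and solve it in closed form when the task Hessians commute. On a class of stationary instances, the resulting *robust feature defense* improves on EWC. Their analysis gives no lower bound in this regime and no comparison with joint training.

Such a comparison is subtle because the right weights for a poisoned task depend on which directions later tasks leave uncertain. Joint training chooses these weights in hindsight. A regularized update commits to them immediately. This leads to two questions.

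*(i) How much more vulnerable than joint training is the best regularization-based learner?*

*(ii) Can any learner with limited memory be as robust as joint training?*

**Table 1.** Worst-case competitive ratios against joint training, for $T$ tasks of polynomially bounded scale.

| Learner | Evaluation | Ratio |
|---|---|---|
| EWC; robust feature defense | Parameter error | $\Omega(p)$ (Prop. 3.2) |
| Any regularization-based learner | Parameter error | $\Omega(\sqrt p)$ (Thm. 3.1) |
| Any learner | One model for all quadratic losses | $\Omega(\sqrt p)$ (Thm. 3.1) |
| Water-filling defense | One model for all quadratic losses | $O(\sqrt{p\log T})$ (Thm. 4.1) |
| Forecast-and-recombine defense | Any loss given at query time | $1+\epsilon$, for bounded kurtosis (Thm. 5.1) |

We make three contributions.

- *A square-root barrier.* Section 3 proves that every regularization-based learner loses a factor $\Omega(\sqrt p)$. The proof builds an adaptive attack that conceals its target even from a defender with unlimited memory.
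- *A near-optimal regularizer.* Section 4 attains this ratio up to a logarithmic factor with $O(p^2)$ memory. It assumes neither commutativity nor stationarity, and needs no lower bound on the eigenvalues of the design.
- *Joint-training robustness with limited memory.* Section 5 attains the joint-training risk, including its leading constant, on every task sequence.

Several earlier ideas are relevant. Ajgl et al. (2014) showed that stagewise optimal sensor fusion can be suboptimal at later stages, under a different covariance uncertainty. S. Chen et al. (2022) study filtering with arbitrarily corrupted observations, and X. Chen et al. (2022) prove memory lower bounds for PAC continual learning. Our square-root tradeoff parallels those for universal and streaming set cover (Jia et al., 2005; Emek and Rosén, 2014). The tools used by our defenses are credited where they appear.

## 2 System Model and Problem Formulation

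We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle A,B\rangle=\operatorname{tr}(AB^\top)$. For a vector $x$ and a matrix $R$, let $\|x\|_G^2=x^\top Gx$ and $\|R\|_G^2=\operatorname{tr}(RGR^\top)$.

### 2.1 Continual Learning Model

The feature matrices $X_t\in\mathbb R^{n_t\times p}$, $t=1,\dots,T$, are arbitrary. They are fixed in advance and revealed sequentially, with labels

$$y_t=X_tw^*+\xi_t,\qquad \xi_t=\varepsilon_t+\eta_t .$$

Here $\varepsilon_t$ is natural noise and $\eta_t$ is the attack. Multi-output regression is covered by vectorization. The update studied by Hu and Duan is

$$w_t=\arg\min_w\ \tfrac1{n_t}\|X_tw-y_t\|^2+\|w-w_{t-1}\|_{H_t}^2,\qquad w_0=0. \tag{1}$$

Our lower bound also allows nonlinear and data-dependent updates.

**Definition 2.1.** A learner is *regularization-based* if $w_0=0$ and

$$w_t=w_{t-1}+\psi_t(y_t-X_tw_{t-1}),$$

where $\psi_t$ is an odd map with values in the span of the rows of $X_1,\dots,X_t$. The map $\psi_t$ may depend on $X_t$, all earlier data, $T$ and a random seed.

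This includes (1) whenever $H_t\succ0$ preserves that span, as it does for ridge updates, EWC and the robust feature defense. It also allows Huber losses, clipping, and rejection of a task with a large residual.

### 2.2 Data Poisoning Attack Model

Fix known constants $\sigma^2,M,W>0$. Let $\mathcal F_t$ contain $w^*$, the learner's seed and the entire history through task $t$. The noise $\varepsilon_t\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathcal F_{t-1}$.

**Definition 2.2.** An *admissible adversary* draws $w^*$ from a distribution with $\mathbb E\|w^*\|^2\le W$ and chooses perturbations satisfying

$$\mathbb E[\eta_t\mid\mathcal F_{t-1},\varepsilon_t]=0,\qquad \mathbb E[\|\eta_t\|^2\mid\mathcal F_{t-1}]\le M .$$

It has *kurtosis at most $\kappa$* if also $\mathbb E[\|\eta_t\|^4\mid\mathcal F_{t-1}]\le\kappa M^2$.

This is Hu and Duan's frequent, bounded, non-shifted attack, with two conventions: the budget holds conditionally on the past, and the bound on $w^*$ holds in mean. Neither changes the worst-case risk of an estimator that is linear in the labels.

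The conditional covariance $C_t=\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]$ lies in

$$\mathcal C_t=\{\sigma^2I_{n_t}+\Sigma:\ \Sigma\succeq0,\ \operatorname{tr}\Sigma\le M\}.$$

### 2.3 Joint-Training Benchmark

For $Q\succeq0$, define $\mathcal R_Q(\hat w)=\mathbb E\|\hat w-w^*\|_Q^2$. The choice $Q=I$ gives the risk used by Hu and Duan. A general $Q$ gives the excess prediction risk on test features with second moment $Q$. Put

$$c(L)=\sigma^2\|L\|_F^2+M\|L\|^2=\max_{C\in\mathcal C_t}\operatorname{tr}(LCL^\top).$$

**Proposition 2.3.** *The minimax value of $\mathcal R_Q$, over all estimators with access to $Q$ and all $T$ datasets, is*

$$V_T(Q)=\min\Big\{W\|L_0\|^2+\sum_{t=1}^Tc(L_t):\ L_0+\sum_{t=1}^TL_tX_t=Q^{1/2}\Big\}. \tag{2}$$

*The value is unchanged if the adversary must have kurtosis at most $3$.*

This follows from a standard saddle-point argument (cf. Verdú and Poor, 1984), given in Appendix A. The *competitive ratio* of a learner on a task sequence is $\sup\mathcal R_Q(w_T)/V_T(Q)$, where the supremum is over admissible adversaries.

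Our upper bounds depend on the tasks through

$$G_t=\frac IW+\frac1{\sigma^2+M}\sum_{s\le t}X_s^\top X_s,\qquad \Gamma_T=\log\det(WG_T).$$

Note that $\Gamma_T\le p\log\big(1+TW\max_t\|X_t\|^2/(\sigma^2+M)\big)$.

## 3 Fundamental Limits of Regularization-Based Defenses

We consider attacks whose energy is at least that of the natural noise on $p$ samples.

**Theorem 3.1.** *There is a universal constant $c_0>0$ such that the following statements hold whenever $M\ge p\sigma^2$.*

*(a) For every learner that is not told $Q$, even one that stores all data, there are a task sequence, a matrix $Q\ne0$ and an admissible adversary with*
$$\mathcal R_Q(w_T)\ge c_0\sqrt p\,V_T(Q).$$

*(b) For every regularization-based learner, there are a task sequence and an admissible adversary with*
$$\mathcal R_I(w_T)\ge c_0\sqrt p\,V_T(I).$$

*In both cases the adversary has kurtosis at most $3$, and $T$ can be arbitrarily large.*

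Appendix B contains the proof. The hard sequence has two kinds of tasks. Narrow tasks measure one coordinate each. Together they estimate any single direction well, but their total error is large because each is attacked with a separate budget. Wide tasks measure all coordinates. Their total error is small, but the adversary can concentrate it in one direction.

A defender would like to use the wide tasks everywhere except in the targeted direction. The adversary prevents this by tilting its attack slightly toward the error of the narrow estimate. In part (b), a final task determines which of the two errors matters.

Existing defenses are a further factor $\sqrt p$ from this limit.

**Proposition 3.2.** *Let $p\ge2$ and $M\ge p\sigma^2$. For $Q=I$, each of the following has competitive ratio at least $p/18$ on some sequence with diagonal Hessians:*

- *EWC, that is, (1) with $n_tH_t=(\sigma^2/W)I+\sum_{s<t}X_s^\top X_s$;*
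- *the robust feature defense (Hu and Duan, 2026, Proposition 5.2), with initial coordinate risks $W$.*

## 4 Water-Filling Defense With a Near-Optimal Competitive Ratio

### 4.1 Design of the Water-Filling Defense

The defense maintains a precision matrix $A_t$ and treats each task as if its noise had a covariance $\hat C_t$ of our choosing. Half of the budget provides a floor $M/(2k)$ in every direction, which protects losses of rank at most $k$. The other half is placed so as to minimize $\log\det A_t$, which protects losses of higher rank. This second allocation is the water-filling familiar from Gaussian jamming games (cf. Diggavi and Cover, 2001).

**Algorithm 1: Water-Filling Defense**

Choose an integer $1\le k\le p$. Set $w_0=0$, $A_0=(k/W)I$ and $\nu=\sigma^2+M/(2k)$. Tasks with $X_t=0$ leave the state unchanged. For every other task:

1. Compute the singular value decomposition $X_tA_{t-1}^{-1/2}=\sum_i\sqrt{s_i}\,v_iu_i^\top$, with all $s_i>0$.
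2. Set $\nu_i=\max\{\nu,\ (\sqrt{s_i^2+4s_i/\tau}-s_i)/2\}$, choosing $\tau>0$ so that $\sum_i(\nu_i-\nu)=M/2$.
3. Apply update (1) with
$$H_t=\frac1{n_t}A_{t-1}^{1/2}\Big(\nu I+\sum_i(\nu_i-\nu)u_iu_i^\top\Big)A_{t-1}^{1/2}.$$
4. Set $\hat C_t=\nu I+\sum_i(\nu_i-\nu)v_iv_i^\top$ and $A_t=A_{t-1}+X_t^\top\hat C_t^{-1}X_t$.

Like EWC, the algorithm stores one model and one $p\times p$ matrix.

### 4.2 Theoretical Analysis of the Water-Filling Defense

**Theorem 4.1.** *Algorithm 1 is regularization-based. For every task sequence, every $T$, every $Q\succeq0$ and every admissible adversary,*

$$\mathcal R_Q(w_T)\le\Big(4k+2+\frac{8\Gamma_T}k\Big)V_T(Q).$$

*If $k=p$, the factor can be replaced by $4p$. If every $G_t$ has condition number at most $\chi$, then $8\Gamma_T$ can be replaced by $4p(1+2\log(2k\chi))$.*

Given a bound $\Gamma\ge\max\{1,\Gamma_T\}$, the choice $k=\min\{p,\lceil\sqrt\Gamma\rceil\}$ has ratio $O(\sqrt\Gamma)$. This is $O(\sqrt{p\log T})$ for tasks of polynomially bounded scale, so Theorem 3.1 is tight up to $\sqrt{\log T}$. For uniformly conditioned sequences, the ratio does not grow with $T$.

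The proof is in Appendix C. The covariance $\hat C_t$ can exceed the attack budget. However, on any $k$-dimensional parameter subspace, some admissible attack leaves exactly the same information as $\hat C_t$. The defender's own matrix $A_T$ therefore gives a lower bound on the risk of joint training.

## 5 Forecast-and-Recombine Defense Matching Joint Training

### 5.1 Design of the Forecast-and-Recombine Defense

To pass the barrier of Theorem 3.1, a learner must be able to reweight the past. However, the optimal weights in (2) depend nonlinearly on future tasks, and most labels must be discarded before those tasks arrive.

Our learner instead weights labels by a forecast of their covariance. Blackwell's (1956) approachability rule makes these forecasts conservative in aggregate, in all directions at once. This is a form of defensive forecasting (Vovk et al., 2005). Each forecast is itself an admissible covariance, so the resulting summaries are essentially as informative as the full data would be under some admissible attack.

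The summaries cannot simply be pooled, because the adversary can correlate their weights with earlier errors. We combine them with a block version of the decorrelation recursion of Deshpande et al. (2018), modified to track an optimal allocation from (2). That allocation is computed from a leverage-score sample of the features (cf. Cohen et al., 2016).

Fix $\epsilon,\delta\in(0,1/2]$, $\kappa\ge3$ and $\Gamma\ge1$. We first make three normalizations.

- If $n_t>p$, express the task in an orthonormal basis of a $p$-dimensional subspace containing the columns of $X_t$. This preserves admissibility, the kurtosis bound and (2). Thus $n_t\le p$.
- Replace the nominal variance $\sigma^2$ by $\sigma^2+\epsilon M/p$. Since $\|L\|_F^2\le p\|L\|^2$, this multiplies $V_T(Q)$ by at most $1+\epsilon$. It does not increase $\Gamma_T$. The true $C_t$ is now dominated by an element of $\mathcal C_t$.
- Rescale features and labels so that $\sigma^2+M=1$. Then $\rho:=\sigma^{-2}\le1+p/\epsilon$.

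Define

$$\lambda=\frac{\epsilon^2}p,\quad \mu=\frac\lambda{4\rho},\quad B=1+\frac{2\Gamma}\mu,\quad \zeta=\frac{\epsilon\lambda}B,\quad \gamma=\frac1\kappa\Big(\frac{\delta\zeta}{24B\rho^2p}\Big)^2,$$

and, for $R\in\mathbb R^{p\times p}$,

$$h_t(R)=\min_{C\in\mathcal C_t}\operatorname{tr}(RX_t^\top C^{-1}X_tR^\top).$$

Write $E_+$ for the positive part of a symmetric matrix $E$. Ties in minimizations are broken by least Frobenius norm.

**Algorithm 2: Forecast-and-Recombine Defense**

Maintain $G_t$ and the ridge estimate $\tilde w_t=G_t^{-1}\sum_{s\le t}X_s^\top y_s$. The stream is divided into blocks. When block $b$ starts, record their current values as $G_{(b)}$ and $\tilde w_{(b)}$, and set $A_b=0$, $m_b=0$ and $E=0$.

*For each task $t$ in block $b$:*

1. Set $\bar X_t=X_tG_{(b)}^{-1/2}$ and $\ell_t=\|\bar X_t\|_F^2$.
2. If $\ell_t>\gamma$, call the task *heavy* and store $(X_t,y_t)$.
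3. Otherwise call it *light* and forecast
$$\hat C_t\in\arg\min_{C\in\mathcal C_t}\operatorname{tr}(E_+\bar X_t^\top C^{-1}\bar X_t).$$
With $U_t=\bar X_t^\top\hat C_t^{-1}$ and $r_t=y_t-X_t\tilde w_{(b)}$, update
$$E\gets E+U_t(r_tr_t^\top-\hat C_t)U_t^\top,$$
$$A_b\gets A_b+X_t^\top\hat C_t^{-1}X_t,\qquad m_b\gets m_b+X_t^\top\hat C_t^{-1}y_t.$$
Using an independent coin, store $(X_t,\ell_t)$ with probability $\ell_t/\gamma$.
4. Close the block once its values $\ell_t$ sum to at least $\mu$.

*To answer a query $Q$ at time $T$, using all blocks including the current one:*

5. Define
$$\tilde h_b(R)=\sum_{t\text{ sampled in }b}\frac\gamma{\ell_t}h_t(R)+\frac\zeta2\|R\|_{G_{(b)}}^2,\qquad \tilde v_b(\Lambda)=\sup_R\{2\langle R,\Lambda\rangle-\tilde h_b(R)\}.$$
6. Solve the convex program
$$\min\ W\|L_0\|^2+\sum_{t\text{ heavy}}c(L_t)+\sum_b\tilde v_b(\Lambda_b)\quad\text{s.t.}\quad L_0+\sum_{t\text{ heavy}}L_tX_t+\sum_b\Lambda_b=Q^{1/2}. \tag{3}$$
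7. Starting from $\Delta_0=0$, compute in block order
$$R_b=\Delta_{b-1}(\lambda G_{(b)})^{-1},\qquad \Delta_b=\Delta_{b-1}+\Lambda_b-R_b(A_b+\zeta G_{(b)}).$$
8. With $D=\sum_b(\Lambda_b-R_bA_b)$, output $w_T=(Q^{1/2})^\dagger\hat z$, where $\dagger$ denotes the pseudoinverse and
$$\hat z=\sum_{t\text{ heavy}}L_ty_t+\sum_bR_bm_b+D\tilde w_T .$$

### 5.2 Theoretical Analysis of the Forecast-and-Recombine Defense

**Theorem 5.1.** *Consider any task sequence with $\Gamma_T\le\Gamma$. Algorithm 2 makes one pass and stores $\operatorname{poly}(p,\Gamma,\kappa,1/\epsilon,1/\delta)$ real numbers in expectation. With probability at least $1-\delta$ over its sampling coins,*

$$\mathcal R_Q(w_T)\le(1+14\epsilon)\,V_T(Q)$$

*for every $Q\succeq0$ and every admissible adversary with kurtosis at most $\kappa$. The risk is conditional on the coins, which the adversary may know.*

Appendix D contains the proof. By Proposition 2.3, no estimator has worst-case risk below $V_T(Q)$. The attacks in Theorem 3.1 have kurtosis at most $3$, so the two theorems separate regularization-based CL from general limited-memory CL within the same threat model.

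## 6 Conclusion

Under frequent, bounded, non-shifted poisoning, the best regularization-based learner loses a factor $\sqrt p$ against joint training, up to a logarithm. A learner that keeps summaries and a limited replay buffer can avoid this loss.

Three questions remain. We do not know whether the logarithm in Theorem 4.1 is necessary, or whether Theorem 5.1 needs its kurtosis bound. Also, the memory polynomial in Theorem 5.1 has a large degree, so a practical version would require a more economical construction.

## Appendix A. Proof of Proposition 2.3

For a feasible point of (2), put $\hat z=\sum_{t\ge1}L_ty_t$ and $\hat w=(Q^{1/2})^\dagger\hat z$. The vector $Q^{1/2}\hat w$ is the orthogonal projection of $\hat z$ onto the range of $Q$. Hence

$$\|\hat w-w^*\|_Q\le\|\hat z-Q^{1/2}w^*\|. \tag{4}$$

The terms of $\hat z-Q^{1/2}w^*=-L_0w^*+\sum_tL_t\xi_t$ are orthogonal in $L^2$. So the risk is at most the objective in (2).

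Conversely, that objective is the maximum of

$$\operatorname{tr}(L_0\Sigma_0L_0^\top)+\sum_t\operatorname{tr}(L_tC_tL_t^\top)$$

over $\Sigma_0\succeq0$ with $\operatorname{tr}\Sigma_0\le W$ and over $C_t\in\mathcal C_t$. This expression is convex in the $L_t$ and linear in the covariances, which range over a compact convex set. Sion's (1958) minimax theorem gives covariances for which the minimum over feasible $L_t$ equals $V_T(Q)$.

Take $w^*\sim\mathcal N(0,\Sigma_0)$ and independent $\eta_t\sim\mathcal N(0,C_t-\sigma^2I)$. This adversary is admissible and has kurtosis at most $3$. The Bayes estimator of $Q^{1/2}w^*$ is linear, so the Bayes risk is $V_T(Q)$. ∎

## Appendix B. Missing Details From Section 3

### B.1 An Attack That Conceals Its Target

Work in dimension $d\ge100$, with $M\ge d\sigma^2$. Let $m=\lfloor\sqrt d/10\rfloor$ and take any integer $N\ge2dM/W$. The *base sequence* has two phases.

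1. For each coordinate $j$, there are $mN$ tasks whose single row is the $j$th standard basis vector.
2. There are then $N$ tasks with feature matrix $I_d$.

Put

$$\alpha^2=\frac{\sigma^2+M}{mN},\qquad \beta^2=\frac MN,\qquad \theta=\frac{\beta^2}{\alpha^2}\in\Big[\frac{\sqrt d}{40},\frac{\sqrt d}{10}\Big].$$

Against any admissible adversary, averaging the first phase estimates any fixed unit direction with mean squared error at most $\alpha^2$. Averaging the second phase estimates the whole vector with mean squared error at most $(d\sigma^2+M)/N\le2\beta^2$.

**Lemma B.1.** *Let $d$ exceed a universal constant. For every randomized estimator $\hat w$ on the base sequence, there are a unit vector $q$ and an admissible adversary with the following properties. The adversary has $w^*\sim\mathcal N(0,\beta^2I)$ and kurtosis at most $3$. Writing $f=\hat w-w^*$, at least one of the events*

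$$\mathcal E_1=\{\|f\|>\alpha\sqrt d/4\},\qquad \mathcal E_2=\{\|f\|\le\alpha\sqrt d/4,\ |q^\top f|\ge\beta/300\}$$

*has probability at least $1/4$.*

*Proof.* **The attack.** In the first phase, use independent $\eta_t\sim\mathcal N(0,M)$. The coordinatewise label averages form $x_1=w^*+e$, where $e\sim\mathcal N(0,\alpha^2I)$. Next, draw a unit vector $v$ from a kernel $\mathcal K(\cdot\mid e,q)$ defined below. In the second phase, use $\eta_t=\sqrt M\,g_tv$ with independent standard normal $g_t$. Since $d\beta^2\le W/2$, this adversary is admissible. Its kurtosis is at most $3$.

Put $g=N^{-1/2}\sum_tg_t$ and $x_2=w^*+\beta gv$. Let $\omega$ collect the centered first-phase noises, the centered $g_t$, the second-phase natural noises and the estimator's seed. Then $\omega$ is independent of $(w^*,e,v,g)$, and $\hat w$ is a function of

$$\mathcal O=(x_1,x_2,v,\omega).$$

**An auxiliary experiment.** Draw $v$ uniformly from the unit sphere and then draw $e\sim\mathcal N(0,\alpha^2I+\beta^2vv^\top)$. Independently draw $w^*,g,\omega$ as before, and define $x_1,x_2,\hat w$ by the same formulas. Let $n$ be the normalized component of $v$ orthogonal to $e$. Set

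$$q=s\,e/\|e\|+\sqrt{1-s^2}\,n,$$

where $s$ is independent and distributed as one coordinate of a uniform unit vector.

By rotation invariance, given $e$, the vector $n$ is uniform on the unit sphere of $e^\perp$. Thus $q$ is uniform and independent of $e$. Define $\mathcal K$ as the conditional law of $v$ given $(e,q)$.

The real experiment with a uniform $q$ differs from the auxiliary one only in the marginal law of $e$. Both marginals are rotation invariant. The two laws of $\|e\|^2/\alpha^2$ are those of $Y_0+Z^2$ and $Y_0+(1+\theta)Z^2$, with independent $Y_0\sim\chi^2_{d-1}$ and $Z\sim\mathcal N(0,1)$.

Shifting a unimodal density by $x$ changes it in total variation by at most $|x|$ times its maximum. By Stirling's bound, the density of $Y_0$ is at most $(4\pi(d-3))^{-1/2}$. Conditioning on $Z$, the total variation distance between the experiments is at most

$$\theta/\sqrt{4\pi(d-3)}\le0.03. \tag{5}$$

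**Estimation in the auxiliary experiment.** Let $P=I-vv^\top$. Both $e_\perp:=Pe=P(x_1-x_2)$ and $Pf=P(\hat w-x_2)$ are determined by $\mathcal O$. Hence so is

$$\varphi=e_\perp^\top f/\|e_\perp\|^2 .$$

Given $v$, the scalar $v^\top w^*$ has prior variance $\beta^2$. It is observed with independent Gaussian noises of variances $\alpha^2+\beta^2$ and $\beta^2$, and the components orthogonal to $v$ are independent of these quantities. Its conditional law given $\mathcal O$ is therefore Gaussian with variance at least $\beta^2/3$.

Write $a=v^\top e=v^\top x_1-v^\top w^*$. Since $n=(\|e_\perp\|v-a\,e_\perp/\|e_\perp\|)/\|e\|$, we have

$$n^\top f=\frac{\|e_\perp\|}{\|e\|}\,Y,\qquad Y=v^\top f-a\varphi=(v^\top\hat w-\varphi\,v^\top x_1)-(1-\varphi)\,v^\top w^* .$$

When $|\varphi|\le1/2$, the variable $Y$ is Gaussian given $\mathcal O$, with standard deviation at least $\beta/(2\sqrt3)$. Thus

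$$\mathbb P(|\varphi|\le1/2,\ |Y|\le\beta/100)\le0.03. \tag{6}$$

As $d\to\infty$, Chebyshev's inequality shows that

$$\|e_\perp\|\ge\alpha\sqrt d/2\ge|a|,\qquad |s|\sqrt d\le\sqrt\theta/200$$

hold with probability $1-o(1)$, uniformly over the other parameters. Suppose these inequalities hold and $\mathcal E_1$ fails. Then $|\varphi|\le1/2$, $\|e_\perp\|/\|e\|\ge1/\sqrt2$ and $s^2\le1/2$. Outside the event in (6),

$$|q^\top f|\ge|Y|/2-|s|\,\|f\|\ge\beta/200-\beta/800>\beta/300 .$$

By (5), the real experiment with uniform $q$ has $\mathbb P(\mathcal E_1\cup\mathcal E_2)\ge1/2$ for large $d$. Some fixed $q$ therefore satisfies the same bound. ∎

### B.2 Proof of Theorem 3.1

For bounded $p$, both claims follow from Proposition 2.3 by decreasing $c_0$. Assume that $p$ is large.

**(a)** Apply Lemma B.1 with $d=p$. If $\mathbb P(\mathcal E_1)\ge1/4$, take $Q=I$. The ratio is at least $(\alpha^2d/64)/(2\beta^2)=d/(128\theta)$. Otherwise take $Q=qq^\top$, for which $V_T(Q)\le\alpha^2$. The ratio is then at least $\theta/(4\cdot300^2)$. Both bounds are $\Omega(\sqrt p)$.

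**(b)** Take $d=p-1$, and use the base sequence with a zero column appended as tasks $1,\dots,T-1$. Let the parameter be $(w^\circ,u)$. Here $w^\circ\sim\mathcal N(0,\beta^2I_d)$, and $u$ is independent and uniform on $[-\sqrt W,\sqrt W]$. The second moment of the parameter is at most $W/2+W/3$.

By the span condition, $w_{T-1}=(\hat w,0)$. Apply Lemma B.1 to $\hat w$, with $f=\hat w-w^\circ$. We append one unattacked task with a single row, scaled by $J=\sqrt{\sigma^2+M}/\beta$. Conditioning on $w^\circ$, the earlier data and the seed fixes $f$ and $\psi_T$, and leaves the law of $(u,\varepsilon_T)$ unchanged.

*Case 1: $\mathbb P(\mathcal E_1)\ge1/4$.* Take $X_T=J(0,\dots,0,1)$. Estimating $w^\circ$ from the second phase and $u$ by $y_T/J$ gives $V_T(I)\le3\beta^2$.

The learner's residual $Ju+\varepsilon_T$ is conditionally symmetric. Since $\psi_T$ is odd, its update is also conditionally symmetric. The parallelogram identity gives $\mathcal R_I(w_T)\ge\mathbb E\|f\|^2\ge\alpha^2d/64$. The ratio is at least $d/(192\theta)$.

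*Case 2: $\mathbb P(\mathcal E_2)\ge1/4$.* Take $X_T=J(-\sqrt\theta\,q^\top,1)$. Estimating $w^\circ$ as before and $u$ by $y_T/J+\sqrt\theta\,q^\top x_1$ gives

$$V_T(I)\le2\beta^2+\beta^2+\theta\alpha^2=4\beta^2 .$$

The learner's residual is $J(u+b)+\varepsilon_T$, where $b=\sqrt\theta\,q^\top f$. On $\mathcal E_2$,

$$\sqrt\theta\,\beta/300\le|b|\le\beta\sqrt d/4\le\sqrt W/2 .$$

The map $(u,\varepsilon_T)\mapsto(-u-2b,-\varepsilon_T)$ is a measure-preserving involution of $\{|u+b|\le\sqrt W-|b|\}$, a set of conditional probability at least $1/2$. It negates the residual and hence the learner's estimate of $u$. The errors at paired points sum to $2b$, so their mean square is at least $b^2$.

Therefore $\mathcal R_I(w_T)\ge\theta\beta^2/(8\cdot300^2)$, and the ratio is $\Omega(\theta)$. In both cases it is $\Omega(\sqrt p)$. ∎

### B.3 Proof of Proposition 3.2

Here $e_1,\dots,e_p$ denotes the standard basis.

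**EWC.** Its final model is joint ridge regression with penalty $\sigma^2/W$. Take $a\ge\sigma^2/W$, and use the tasks $\sqrt a\,e_1^\top,\dots,\sqrt a\,e_p^\top$, followed by $\sqrt a\,I$. Attack each of the first $p$ tasks independently with variance $M$. The risk is at least

$$\frac{pMa}{(\sigma^2/W+2a)^2}\ge\frac{pM}{9a}.$$

Using only the last task gives $V_T(I)\le(p\sigma^2+M)/a\le2M/a$.

**Robust feature defense.** Consider a task that measures $j$ coordinates, each with squared singular value $a$ and current risk estimate $r$. Hu and Duan's formula protects all $j$ coordinates and gives the new task's least-squares estimate the weight

$$\frac{jra}{M+j\sigma^2+jra}.$$

It leaves the other coordinates unchanged.

Start with tasks $e_1^\top,\dots,e_p^\top$. Each coordinate's risk estimate becomes $r=(W^{-1}+(\sigma^2+M)^{-1})^{-1}$. Next use $\sqrt a\,I$ with $a=(M+p\sigma^2)/(pr)$, which receives weight $1/2$. Attacking this task along $e_1$ gives the first coordinate variance at least $M/(4a)\ge pr/8$.

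Finally, measure coordinates $2,\dots,p$ in one task of sufficiently large scale. The defense does not change coordinate $1$. Joint training estimates that coordinate with risk at most $r$ from the first task, and the others with total risk at most $r$ from the last. The ratio is at least $p/16$. ∎

## Appendix C. Proof of Theorem 4.1

In this appendix, put $U_t=X_t^\top\hat C_t^{-1}$ and $A=A_T$.

**Error representation.** Substituting the singular value decomposition gives

$$(X_t^\top X_t+n_tH_t)^{-1}X_t^\top=A_{t-1}^{-1/2}\sum_i\frac{\sqrt{s_i}}{s_i+\nu_i}u_iv_i^\top=A_t^{-1}U_t .$$

The matrix $A_t$ preserves the span of the observed rows, so the learner satisfies Definition 2.1. Also, $A_tw_t=A_{t-1}w_{t-1}+U_ty_t$, which yields

$$A(w_T-w^*)=-A_0w^*+\sum_tU_t\xi_t .$$

The $U_t$ are deterministic, and the terms on the right are orthogonal in $L^2$. Define

$$\Xi=A^{1/2}\,\mathbb E[(w_T-w^*)(w_T-w^*)^\top]\,A^{1/2}.$$

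**Operator norm.** We have $A_0\mathbb E[w^*w^{*\top}]A_0\preceq kA_0$ and $C_t\preceq(\sigma^2+M)I\preceq2k\hat C_t$. Since $U_t\hat C_tU_t^\top=A_t-A_{t-1}$,

$$\Xi\preceq2kI. \tag{7}$$

**Trace.** By the choice of $\nu_i$,

$$U_t^\top A_t^{-1}U_t=\sum_i\frac{s_i}{\nu_i(s_i+\nu_i)}v_iv_i^\top\preceq\tau I,$$

and the $i$th coefficient equals $\tau$ whenever $\nu_i>\nu$. Because $\sum_i(\nu_i-\nu)=M/2$, every $C\in\mathcal C_t$ satisfies

$$\operatorname{tr}(A_t^{-1}U_tCU_t^\top)\le\sigma^2\operatorname{tr}(U_t^\top A_t^{-1}U_t)+\tau M\le2\operatorname{tr}(A_t^{-1}U_t\hat C_tU_t^\top)=2\iota_t,$$

where $\iota_t=\operatorname{tr}(I-A_t^{-1}A_{t-1})\le\log\det A_t-\log\det A_{t-1}$.

Since $\hat C_t\succeq\nu I$ and $k\nu\ge(\sigma^2+M)/2$,

$$\sum_t\iota_t\le\log\det\Big(I+\frac{2W}{\sigma^2+M}\sum_tX_t^\top X_t\Big)\le2\Gamma_T .$$

The term $A_0w^*$ contributes at most $k$ to $\operatorname{tr}\Xi$. Using $A^{-1}\preceq A_t^{-1}$, we obtain

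$$\operatorname{tr}\Xi\le k+4\Gamma_T. \tag{8}$$

Let $q_1\ge\dots\ge q_p$ be the eigenvalues of $\tilde Q=A^{-1/2}QA^{-1/2}$. Put $q_{p+1}=0$ and $S=\sum_{i\le k}q_i$. By (7),

$$\mathcal R_Q(w_T)=\operatorname{tr}(\tilde Q\Xi)\le2kS+q_{k+1}\operatorname{tr}\Xi\le\Big(2k+\frac{\operatorname{tr}\Xi}k\Big)S. \tag{9}$$

**Lower bound for joint training.** Let $F\in\mathbb R^{p\times k}$ contain the top $k$ orthonormal eigenvectors of $\tilde Q$, and put $R=A^{-1/2}F$. Take $w^*=Rz$ with $z\sim\mathcal N(0,I_k)$. Since $A\succeq(k/W)I$, we have $\mathbb E\|w^*\|^2\le W$.

Let $P_t$ be the orthogonal projection onto the column space of $\hat C_t^{-1}X_tR$. Its rank is at most $k$. Define

$$C_t'=\hat C_t-\frac M{2k}(I-P_t)=\sigma^2I+\frac M{2k}P_t+\sum_i(\nu_i-\nu)v_iv_i^\top .$$

Then $C_t'\in\mathcal C_t$. Moreover, $C_t'\hat C_t^{-1}X_tR=X_tR$, so $(C_t')^{-1}X_tR=\hat C_t^{-1}X_tR$.

Use independent Gaussian attacks with total noise covariances $C'_t$. The posterior precision of $z$ is

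$$I_k+\sum_tR^\top X_t^\top(C_t')^{-1}X_tR=I_k+R^\top(A-A_0)R\preceq2I_k .$$

Any estimator satisfies $\|\hat w-Rz\|_Q^2\ge\sum_{i\le k}q_i\big((F^\top A^{1/2}\hat w)_i-z_i\big)^2$. Hence $V_T(Q)\ge S/2$. Together with (8) and (9), this proves the main bound. If $k=p$, then $q_{k+1}=0$ and the factor is $4p$.

**Uniformly conditioned sequences.** Since $G_t\preceq A_t\preceq2kG_t$, each $A_t$ has condition number at most $2k\chi$. Put $a_t=(\det A_t)^{1/p}$ and $K=(2k\chi)^2$. Then

$$A^{-1}\preceq\min\{1,Ka_t/a_T\}\,A_t^{-1}.$$

The arithmetic–geometric mean inequality gives $\iota_t\le p(1-a_{t-1}/a_t)$. Therefore

$$\operatorname{tr}\Xi\le k+2p\sum_t(a_t-a_{t-1})\min\Big\{\frac1{a_t},\frac K{a_T}\Big\}\le k+2p\int_0^{a_T}\min\Big\{\frac1a,\frac K{a_T}\Big\}\,da .$$

The integral equals $1+\log K$. Using this bound in place of (8) completes the proof. ∎

## Appendix D. Missing Details From Section 5

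We use the normalizations of Section 5.1 and write $V$ for the normalized value of $V_T(Q)$. The blocks and the heavy tasks depend only on the features. Let $\mathcal L_b$ be the set of light tasks in block $b$, omitting those with $X_t=0$.

Each closed block multiplies $\det G_t$ by at least $1+\mu\ge e^{\mu/2}$. Thus there are at most $B$ blocks. Since $\gamma\le\mu\le1/2$ and $\zeta\le\lambda/2$,

$$\sum_{t\in\mathcal L_b}\ell_t\le2\mu\le1,\qquad \tilde A_b:=A_b+\zeta G_{(b)}\preceq(2\rho\mu+\zeta)G_{(b)}\preceq\lambda G_{(b)}. \tag{10}$$

The vector $G_t(\tilde w_t-w^*)=-w^*/W+\sum_{s\le t}X_s^\top\xi_s$ has second-moment matrix at most $G_t$, because $C_s\preceq I$. Hence

$$\mathbb E\|\tilde w_t-w^*\|_{G_t}^2\le p. \tag{11}$$

### D.1 Accuracy of the Feature Sample

We use the following special case of Maurer's (2016) vector-contraction inequality. If the functions $g_t$ are $a_t$-Lipschitz on the unit ball of $\mathbb R^j$ and the $\varsigma_t$ are independent uniform signs, then

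$$\mathbb E\sup_{\|x\|\le1}\sum_t\varsigma_tg_t(x)\le\Big(2j\sum_ta_t^2\Big)^{1/2}. \tag{12}$$

**Lemma D.1.** *With probability at least $1-\delta$ over the coins, for all $b$ and $R$,*

$$\sum_{t\in\mathcal L_b}h_t(R)\le\tilde h_b(R)\le\sum_{t\in\mathcal L_b}h_t(R)+\zeta\|R\|_{G_{(b)}}^2 .$$

*On this event, the value of (3) is at most $V$ for every $Q$.*

*Proof.* Fix $b$ and use the variable $\bar R=RG_{(b)}^{1/2}$ on the unit Frobenius ball. The function $h_t$ is a minimum of quadratic forms of operator norm at most $\rho\ell_t$, so it is $2\rho\ell_t$-Lipschitz there.

Let $I_t$ be the sampling indicator. Then $g_t=I_t(\gamma/\ell_t)h_t$ has mean $h_t$ and is $a_t$-Lipschitz with $a_t=2\rho\gamma I_t$. By (10), $\mathbb E\sum_ta_t^2\le4\rho^2\gamma$.

Symmetrization and (12), with $j=p^2$, bound each of $\mathbb E\sup\pm\sum_t(g_t-h_t)$ by $4\sqrt2\,p\rho\sqrt\gamma$. Both suprema are nonnegative, as $\bar R=0$ shows. Thus

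$$\mathbb E\sup_{\|\bar R\|_F\le1}\Big|\sum_{t\in\mathcal L_b}(g_t-h_t)\Big|\le12p\rho\sqrt\gamma .$$

By Markov's inequality and a union bound, all blocks have deviation at most $\zeta/2$, except with probability at most $24Bp\rho\sqrt\gamma/\zeta\le\delta$. Homogeneity of degree two gives the first claim.

For every $L$, $R$ and $C\in\mathcal C_t$, completing the square gives

$$2\langle R,LX_t\rangle\le\operatorname{tr}(LCL^\top)+\operatorname{tr}(RX_t^\top C^{-1}X_tR^\top).$$

Choosing the minimizer in $h_t(R)$ yields $2\langle R,LX_t\rangle-h_t(R)\le c(L)$.

Take an optimal solution of (2) and set $\Lambda_b=\sum_{t\in\mathcal L_b}L_tX_t$. This is feasible for (3), and $\tilde v_b(\Lambda_b)\le\sum_{t\in\mathcal L_b}c(L_t)$. ∎

From now on, fix coins in this event. The solution of (3) is then deterministic.

### D.2 Calibration of the Forecasts

Let $\mathbb E_b$ denote expectation conditional on $\mathcal F_{t-1}$, where $t$ is the first task of block $b$. Put

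$$S_b=m_b-A_bw^*=\sum_{t\in\mathcal L_b}X_t^\top\hat C_t^{-1}\xi_t .$$

**Lemma D.2.** *There is a random variable $z_b\ge0$, determined before block $b$, with $\mathbb Ez_b\le\zeta$ and*

$$\mathbb E_b[S_bS_b^\top]\preceq\mathbb E_b[A_b]+z_bG_{(b)} .$$

*Proof.* Let $x=G_{(b)}^{1/2}(w^*-\tilde w_{(b)})$, so that $r_t=\xi_t+\bar X_tx$. Let $Z_t$ be the value of $E_+$ just before task $t$, and let $Y_t=U_t(r_tr_t^\top-\hat C_t)U_t^\top$ be the increment of $E$. The matrices $Z_t,\hat C_t,U_t$ are $\mathcal F_{t-1}$-measurable, and $\|U_t\|_F^2\le\rho^2\ell_t$.

First-order optimality of $\hat C_t$ gives

$$\langle Z_t,U_t(C-\hat C_t)U_t^\top\rangle\le0\qquad\text{for all }C\in\mathcal C_t .$$

Since $Z_t\succeq0$, this also holds for the true covariance $C_t$, which is dominated by an element of $\mathcal C_t$. Furthermore,

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=U_t(C_t-\hat C_t)U_t^\top+(U_t\bar X_tx)(U_t\bar X_tx)^\top. \tag{13}$$

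It follows that

$$\mathbb E[\langle Z_t,Y_t\rangle\mid\mathcal F_{t-1}]\le\rho^2\ell_t^2\|x\|^2\|Z_t\|_F .$$

Next, $\|Y_t\|_F\le\rho^2\ell_t(1+3\|\varepsilon_t\|^2+3\|\eta_t\|^2+3\|x\|^2)$. Using $\mathbb E\|\varepsilon_t\|^4\le3p^2$, the kurtosis bound and $\kappa\ge3$, we get

$$(\mathbb E_b\|Y_t\|_F^2)^{1/2}\le\rho^2\ell_t(7p\sqrt\kappa+3\|x\|^2).$$

The quantity $\|E_+\|_F$ is the distance from $E$ to the negative semidefinite cone. Hence

$$\|(E+Y_t)_+\|_F^2\le\|Z_t+Y_t\|_F^2=\|Z_t\|_F^2+2\langle Z_t,Y_t\rangle+\|Y_t\|_F^2 .$$

Let $z$ be the maximum of $(\mathbb E_b\|E_+\|_F^2)^{1/2}$ over the times in the block, including its end. Sum the last inequality, take expectations, and use $\sum_{t\in\mathcal L_b}\ell_t^2\le\gamma$. This gives

$$z^2\le2z\rho^2\gamma\|x\|^2+\rho^4\gamma(7p\sqrt\kappa+3\|x\|^2)^2 .$$

Thus $z\le z_b:=\rho^2\sqrt\gamma\,(7p\sqrt\kappa+5\|x\|^2)$. By (11), $\mathbb Ez_b\le12\rho^2p\sqrt{\kappa\gamma}\le\zeta$.

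Finally, martingale orthogonality and (13) imply

$$G_{(b)}^{-1/2}\,\mathbb E_b[S_bS_b^\top-A_b]\,G_{(b)}^{-1/2}=\mathbb E_b\sum_{t\in\mathcal L_b}U_t(C_t-\hat C_t)U_t^\top\preceq\mathbb E_b\sum_{t\in\mathcal L_b}Y_t\preceq z_bI .$$

This proves the lemma. ∎

### D.3 Cost of Recombination

**Lemma D.3.** *For every realization of the labels and every block $b$,*

$$\sum_j\|R_j\|_{A_j}^2\le\sum_j\tilde v_j(\Lambda_j),\qquad \|\Delta_b\|_{G_{(b)}^{-1}}^2\le\lambda V,\qquad \|R_b\|_{G_{(b)}}^2\le V/\lambda .$$

*Proof.* Every forecast belongs to $\mathcal C_t$, so $\sum_{t\in\mathcal L_b}h_t(R)\le\|R\|_{A_b}^2$. Lemma D.1 then gives $\tilde h_b(R)\le\|R\|_{\tilde A_b}^2$. Therefore

$$\tilde v_b(\Lambda)\ge\|\Lambda\|_{\tilde A_b^{-1}}^2 .$$

Put $P_b=(\lambda G_{(b)})^{-1}$. These matrices are nonincreasing in $b$, and $P_b\preceq\tilde A_b^{-1}$ by (10). Since $R_b=\Delta_{b-1}P_b$,

$$
\begin{aligned}
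\|\Delta_b\|_{P_b}^2
&\le\|\Delta_{b-1}\|_{P_b}^2+2\langle R_b,\Lambda_b-R_b\tilde A_b\rangle+\|\Lambda_b-R_b\tilde A_b\|_{\tilde A_b^{-1}}^2\\
&=\|\Delta_{b-1}\|_{P_b}^2+\|\Lambda_b\|_{\tilde A_b^{-1}}^2-\|R_b\|_{\tilde A_b}^2 .
\end{aligned}
$$

Summing and using the monotonicity of $P_b$ gives

$$\|\Delta_b\|_{P_b}^2+\sum_{j\le b}\|R_j\|_{\tilde A_j}^2\le\sum_{j\le b}\tilde v_j(\Lambda_j)\le V .$$

The first two claims follow. The third follows from $\|R_b\|_{G_{(b)}}^2=\lambda^{-1}\|\Delta_{b-1}\|_{P_b}^2$. ∎

### D.4 Proof of Theorem 5.1

The constraint in (3) and the definition of $D$ give

$$\hat z-Q^{1/2}w^*=\underbrace{-L_0w^*+\sum_{t\text{ heavy}}L_t\xi_t+\sum_bR_bS_b}_{\mathrm I}\ +\ \underbrace{D(\tilde w_T-w^*)}_{\mathrm{II}} .$$

Each $R_b$ is determined before block $b$. Thus every $\xi_t$ in $\mathrm I$ has a bounded, $\mathcal F_{t-1}$-measurable coefficient, and all cross terms vanish in expectation. Lemmas D.1–D.3 yield

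$$
\begin{aligned}
\mathbb E\|\mathrm I\|^2
&\le W\|L_0\|^2+\sum_{t\text{ heavy}}c(L_t)+\sum_b\mathbb E\big[\|R_b\|_{A_b}^2+z_b\|R_b\|_{G_{(b)}}^2\big]\\
&\le V+B\zeta V/\lambda=(1+\epsilon)V .
\end{aligned}
$$

If $b^*$ is the last block, then $D=\Delta_{b^*}+(\zeta/\lambda)\sum_b\Delta_{b-1}$. Since $G_T\succeq G_{(b)}$, Lemma D.3 gives the pathwise bound

$$\|D\|_{G_T^{-1}}\le(1+B\zeta/\lambda)\sqrt{\lambda V}\le2\sqrt{\lambda V}.$$

By (11), $\mathbb E\|\mathrm{II}\|^2\le4\lambda Vp=4\epsilon^2V$.

Now apply (4) and Minkowski's inequality, and undo the enlargement of $\sigma^2$. For $\epsilon\le1/2$,

$$\mathcal R_Q(w_T)\le(\sqrt{1+\epsilon}+2\epsilon)^2(1+\epsilon)\,V_T(Q)\le(1+14\epsilon)\,V_T(Q).$$

It remains to count memory. Each block has at most $1+\mu/\gamma$ heavy tasks and, in expectation, at most $2\mu/\gamma$ sampled tasks. Each stored task or block summary takes $O(p^2)$ numbers. The expected total is $O(p^2B\mu/\gamma)$, which is polynomial in $p$, $\Gamma$, $\kappa$, $1/\epsilon$ and $1/\delta$. ∎
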